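# Tier Balancing at Every Horizon: Tail Conditions and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated decisions reshape the latent status, or *tier*, of the people who receive them. Tang, Chen, Liu and Zhang (2023) proposed the goal of making the tier independent of the protected feature, and gave an impossibility theorem for a single step. We analyze the same dynamics at every horizon. We prove that for generic initial densities no finite number of steps suffices. When decisions affect the tier at least as strongly as outcomes do, we characterize the exceptions under regularity assumptions: exact balance is attainable in finite time if and only if the quantiles of the two groups are within a bounded ratio. This threshold is sharp. Below it, we determine the smallest imbalance that policies can approach, for arbitrary initial distributions. That imbalance can be arbitrarily close to the maximum possible.

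## 1 Introduction

A lender's decisions today change the applicants it sees tomorrow. Before choosing among long-term fairness policies, one should therefore ask whether any sequence of decisions can bring two groups to the same distribution, and how long this takes.

The literature has studied the delayed effect of static fairness constraints (Liu et al., 2018), equilibria of qualification rates (Mouzannar et al., 2019; Zhang et al., 2020), persistent inequality under threshold rules (Acharya et al., 2022; Zhang & Hosoi, 2024), convergence to fair stationary states (Rateike et al., 2024), and the reduction of gaps in mean score (Jabbari & Wang, 2026).

Tang et al. (2023) formulated the finite-time goal of *$K$-Step Tier Balancing*. Their main theorem (their Theorem 4.1) lists restrictive necessary conditions for $K=1$. It leaves $K\ge2$ open. Moreover, its proof requires each individual's two potential tiers to coincide, which is stronger than the statistical independence in their definition (see Appendix B.1). We know of no later result that decides attainability under these dynamics.

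We treat both requirements, for all horizons. Let $\alpha_D$ and $\alpha_Y$ be the strengths with which decisions and outcomes act on the tier. Our contributions are the following:

- We extend the general impossibility from one step to any finite number of steps, for both requirements. For the individual-level requirement we find the exact number of steps needed (Proposition 3.2, Theorem 4.1).
- For $\alpha_D\ge\alpha_Y$ and regular initial distributions, we give an explicit necessary and sufficient condition for exact Tier Balancing in finite time (Theorem 4.2).
- For $\alpha_D<\alpha_Y$, we prove a lower bound on the imbalance that holds for every policy at every horizon, and show that it is asymptotically attained (Theorem 4.3).

## 2 Problem Setup

Section 2.1 recalls the dynamics, and Section 2.2 separates the two balancing requirements.

### 2.1 Dynamics and Policies

The protected feature $A\in\{0,1\}$ is fixed over time and takes both values with positive probability. At time $t\ge0$ an individual has a tier $H_t\in(0,1]$ and a ground-truth label $Y_t\in\{0,1\}$, and receives a decision $D_t\in\{0,1\}$ (denial or approval). Following Tang et al. (2023),

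$$
\mathbb P(Y_t=1\mid\mathcal F_t)=H_t,\qquad H_{t+1}=\min\{1,\;m_{D_tY_t}H_t\},\tag{1}
$$

where $m_{dy}=1+\alpha_D(2d-1)+\alpha_Y(2y-1)$. We take $\alpha_D\in(0,\frac12)$ and $\alpha_Y\in[0,\frac12)$, since decisions have no effect when $\alpha_D=0$.

The filtration $(\mathcal F_t)$ records the past: $A$ and $H_0$ are $\mathcal F_0$-measurable, and $Y_t$ and $D_t$ are $\mathcal F_{t+1}$-measurable. A *policy* is any such choice of decisions. It may use the tier and even the current label. Our negative results cover all policies. Our positive results use two smaller classes:

- A *tier-aware* policy computes $D_t$ from $A,H_0,\dots,H_t$ and independent random numbers.
- A *group lottery* uses only $A$ and independent random numbers.

We write $\mathbb P_a$ and $\mathbb E_a$ for conditioning on $A=a$. In group $a$, the initial tier has law $\mu_a$ and distribution function $F_a$, and $H_K$ has distribution function $F_{a,K}$.

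### 2.2 Two Notions of Balancing

**Definition 2.1 (Tier Balancing; Tang et al., 2023).** A policy attains *$K$-Step Tier Balancing* if $H_K$ is independent of $A$, that is, if $F_{0,K}=F_{1,K}$.

Let $K^*$ be the least $K$ for which some policy does so, with $K^*=\infty$ if there is none. The least imbalance at horizon $K$ is

$$
\Delta_K=\inf_{\text{policies}}\ \sup_h|F_{0,K}(h)-F_{1,K}(h)|.
$$

Unlike a difference of means, this distance does not shrink when all tiers are scaled towards zero.

**Definition 2.2 (Individual Balancing).** Let $(H^a_t,Y^a_t,D^a_t)$, $a=0,1$, be an individual's two potential trajectories. Both satisfy (1) for a common filtration, and they are otherwise coupled arbitrarily. *$K$-Step Individual Balancing* means that $H_K^0=H_K^1$ almost surely.

## 3 Characterizing Tier Imbalance

We introduce two obstructions to balancing, followed by the assumptions used in our constructions.

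### 3.1 Tail Displacement

**Definition 3.1 (Tail Displacement).**

$$
W=\inf\{w\ge0:\ F_0(e^{-w}h)\le F_1(h)\text{ and }F_1(e^{-w}h)\le F_0(h)\text{ for all }h>0\}.
$$

Thus $W<\infty$ means that corresponding quantiles of the two groups are within a bounded ratio.

**Proposition 3.2.** *For all parameters and initial laws, $K^*\ge W/\log(m_{11}/m_{00})$. Among pairs of probability densities on $(0,1]$ with the $L^1$ metric, the pairs with $K^*<\infty$ form a meager set.*

### 3.2 Escape Gap

Suppose $\alpha_D<\alpha_Y$. Then $m_{00}<m_{10}<1<m_{01}<m_{11}$, and the tier $1$ is absorbing under every policy. Let $p_d(h)$ be the probability of ever reaching $1$ from $h$ when every decision equals $d$.

**Proposition 3.3.** *If $\alpha_D<\alpha_Y$, then $p_0$ and $p_1$ are nondecreasing, and*

$$
0<\prod_{j\ge0}\min\{1,m_{01}^jh\}\le p_0(h)\le p_1(h)\le\frac{h}{\alpha_Y-\alpha_D}.
$$

**Definition 3.4 (Escape Gap).** The *escape gap* $G$ is the distance between the two intervals

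$$
\Lambda_a=\Big[\int p_0\,d\mu_a,\ \int p_1\,d\mu_a\Big],\qquad a=0,1.
$$

### 3.3 Regularity Assumptions

**Assumption 3.5 (Monotone lower tail).** For some $\ell\ge0$, each $\mu_a$ has a density $f_a$ on $(0,e^{-\ell})$, and $hf_a(h)$ is nondecreasing there.

**Assumption 3.6 (Bounded density).** Each $\mu_a$ has a density $f_a$ on $(0,1]$ that is positive near $0$, and $hf_a(h)$ is bounded.

Assumption 3.5 covers uniform, Beta, truncated Gaussian and truncated log-normal laws, and every law supported away from $0$. Our constructions need Assumption 3.6 only when $\alpha_D=\alpha_Y$.

## 4 Multi-step Analysis of the Long-term Fairness Goal

We first settle the individual-level requirement, and then study Tier Balancing on each side of the threshold $\alpha_D=\alpha_Y$. Proofs are in Appendix C.

### 4.1 The Exact Horizon for Individual Balancing

Let $\Gamma$ be the countable multiplicative group generated by the four numbers $m_{dy}$.

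**Theorem 4.1.** *Suppose that almost surely none of $H_0^0$, $H_0^1$, $H_0^0/H_0^1$ lies in $\Gamma$, as is the case when $(H_0^0,H_0^1)$ has a joint density. Let $h_*=\operatorname{ess\,inf}\min\{H^0_0,H^1_0\}$. Then $K$-Step Individual Balancing is attainable if and only if*

$$
h_*(1+\alpha_D-\alpha_Y)^K\ge1 .
$$

Hence the one-step impossibility of Tang et al. persists at every finite horizon if $\alpha_D\le\alpha_Y$, or if the tiers are not bounded away from zero.

### 4.2 Possibility of Exact Tier Balancing When $\alpha_D\ge\alpha_Y$

**Theorem 4.2.** *Let Assumption 3.5 hold.*

1. *If $\alpha_D>\alpha_Y$, then $K^*<\infty$ if and only if $W<\infty$. More precisely, for a constant $C$ depending only on $(\alpha_D,\alpha_Y)$,*
$$
\frac{W}{\log(m_{11}/m_{00})}\le K^*\le C\,(1+W+\ell).
$$
2. *If $\alpha_D=\alpha_Y$ and Assumption 3.6 holds, then again $K^*<\infty$ if and only if $W<\infty$.*

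*In both cases a tier-aware policy suffices.*

When tiers are not bounded away from zero, no policy brings everyone to the cap in finite time, so the two lower tails must be matched exactly. Case (2) is harder still, because an approved individual who keeps defaulting never moves.

For $\alpha_D\ge\alpha_Y$, approximate balance is always possible. Under constant approval, tiers never fall and reach $1$ almost surely, so $\Delta_K\to0$.

### 4.3 The Irreducible Imbalance When $\alpha_D<\alpha_Y$

**Theorem 4.3.** *Let $\alpha_D<\alpha_Y$. For arbitrary initial laws,*

$$
\Delta_K\ge G\quad\text{for every }K,\qquad\qquad\lim_{K\to\infty}\Delta_K=G,
$$

*and group lotteries suffice to approach the limit. Moreover, $G$ can be arbitrarily close to $1$ for laws that satisfy Assumptions 3.5 and 3.6 and have $W<\infty$.*

Theorems 4.2 and 4.3 together give a sharp threshold. Finite tail displacement guarantees Tier Balancing for all pairs satisfying both assumptions **if and only if** $\alpha_D\ge\alpha_Y$.

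## 5 Examples

### 5.1 Truncated Gaussian and Beta Tiers

The uniform law on $(0,1]$ and Gaussian laws truncated to $(0,1]$ satisfy $F(h)\asymp h$. Any two of them have $W<\infty$, so they can be balanced exactly whenever $\alpha_D\ge\alpha_Y$. If the potential tiers have a joint density, Individual Balancing of the same population is impossible at every horizon.

A $\mathrm{Beta}(r,s)$ law satisfies $F(h)\asymp h^r$. For $\alpha_D>\alpha_Y$, two Beta laws can therefore be balanced in finite time exactly when their first parameters agree. So $\mathrm{Beta}(2,50)$ and $\mathrm{Beta}(2,1)$, with means $1/26$ and $2/3$, can be balanced. The nearly identical $\mathrm{Beta}(2,2)$ and $\mathrm{Beta}(2.01,2)$ cannot.

### 5.2 A Permanent Gap

Let $\alpha_D=0.1$ and $\alpha_Y=0.4$, with $\mu_0$ supported on $(0,0.03]$ and $\mu_1$ on $[0.9,1]$. Proposition 3.3 gives $\int p_1\,d\mu_0\le0.1$ and $\int p_0\,d\mu_1\ge0.9$. Every policy leaves an imbalance of at least $0.8$ at every horizon.

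## 6 Conclusion and Future Work

We have identified two obstructions to Tier Balancing. For $\alpha_D\ge\alpha_Y$ and regular laws, infinite tail displacement is the only obstruction to exact balance. For $\alpha_D<\alpha_Y$, a positive escape gap is the only obstruction to approximate balance.

We do not decide exact finite-time balance when $\alpha_D<\alpha_Y$, $G=0$ and $W<\infty$. It also remains open how much can be achieved from noisy observations of the tier.

---

# Appendix

## A Detailed Discussions on Related Works

### A.1 Attainability of Long-term Fairness

The model and Definition 2.1 are due to Tang et al. (2023). The group $\Gamma$ in Theorem 4.1 is the multi-step form of the ratio condition in their one-step theorem.

Jabbari & Wang (2026) use investment policies to reduce the gap in *mean* score, on a bounded integer scale with additive updates. Both of these papers use the equalizing effect of the maximum score, as does the last step of our proof of Theorem 4.2(1). Rateike et al. (2024) search for a policy whose ergodic chain converges to a prescribed fair state, so their guarantee is asymptotic and conditional on finding such a policy. Theorem 4.2 concerns exact equality of whole distributions at a finite time, and decides when a policy exists.

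Polarization and persistent inequality are known in related models (Acharya et al., 2022; Zhang & Hosoi, 2024). Theorem 4.3 computes the optimal residual imbalance over all policies for the dynamics (1).

### A.2 Origins of the Techniques

The lower bound in Theorem 4.3 is a supermartingale argument in the style of Dubins & Savage (1965). Lemma C.1 begins with the classical monotone coupling (see Villani, 2003), applied along arithmetic progressions. Lemma C.2 solves an underdetermined linear system by commutators. That strategy is known for differential operators (Gromov, 1986; Coron & Lissy, 2014). All identities we need are derived below.

## B Additional Results and Discussions

### B.1 The Two Notions Differ Already in One Step

Take $\alpha_Y=0$. Let $U_0,U_1$ be uniform on $[\frac14,\frac12]$, with $U_0,U_1,A$ independent. Set

$$
H_0^0=(1-\alpha_D)U_0,\qquad H_0^1=(1+\alpha_D)U_1,\qquad H_0=H_0^A,\qquad D_0=1-A.
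$$

Then $H_0$, $Y_0$ and $D_0$ all depend on $A$, but $H_1=(1-\alpha_D^2)U_A$ is independent of $A$.

None of the five conditions in the one-step theorem of Tang et al. holds here. The first requires $H_0^0/H_0^1$ to lie in a finite set, the next two require approval in both groups, and the last two require $\alpha_D<\alpha_Y$. That theorem therefore does not apply to Definition 2.1. Its proof addresses Definition 2.2.

### B.2 Potential Limitations

The policies of Theorem 4.2 need the initial laws and features that reveal the tier. Our policies also ignore the decision maker's utility, and may deny qualified applicants. They describe what the dynamics permit and are not proposed for deployment.

## C Proof of Results

We call $Z_t=-\log H_t\ge0$ the *depth*. With $s_{dy}=-\log m_{dy}$, the update is

$$
Z_{t+1}=\max\{0,\,Z_t+s_{D_tY_t}\}.
$$

The largest step is $\sigma:=s_{00}>0$, the smallest is $s_{11}$, and $s_{d1}\le s_{d0}$. We put $\delta=s_{00}-s_{10}>0$ and $\bar F_a(x)=F_a(e^{-x})=\mathbb P_a(Z_0\ge x)$.

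### C.1 Proof for Proposition 3.2

*Proof.* Under any policy, $Z_0+Ks_{11}\le Z_K\le Z_0+K\sigma$. If $Z_K$ has the same law in both groups, then for all real $x$,

$$
\bar F_a\big(x+K(\sigma-s_{11})\big)\le\mathbb P_a(Z_K\ge x+K\sigma)=\mathbb P_{1-a}(Z_K\ge x+K\sigma)\le\bar F_{1-a}(x).
$$

Hence $W\le K(\sigma-s_{11})=K\log(m_{11}/m_{00})$.

The pairs of densities that satisfy the inequalities of Definition 3.1 with $w=n$ form a closed set $\mathcal C_n$. Every pair is an $L^1$ limit of pairs in which $f_0>0$ everywhere and $f_1$ vanishes near $0$. Such pairs have $W=\infty$, so $\mathcal C_n$ is nowhere dense. Finally, $\{K^*<\infty\}\subseteq\bigcup_n\mathcal C_n$. ∎

### C.2 Proof for Proposition 3.3

*Proof.* Define

$$
T_d\phi(h)=h\,\phi(\min\{1,m_{d1}h\})+(1-h)\,\phi(m_{d0}h).
$$

Let $\phi$ be bounded and nondecreasing. Both values of $\phi$ above are nondecreasing in $h$, and the larger has weight $h$. So $T_d\phi$ is nondecreasing. Also $T_0\phi\le T_1\phi$, because $m_{0y}\le m_{1y}$.

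Since $1$ is absorbing, $p_d=\lim_nT_d^n\mathbf 1_{\{1\}}$. It follows that $p_d$ is nondecreasing, that $p_0\le p_1$, and that

$$
T_dp_d=p_d.\tag{2}
$$

The product in the statement is the probability that all labels equal $1$ under constant denial. On this event the tier reaches $1$. Only finitely many factors differ from $1$, so the product is positive.

Under any policy started at $h$, the first positive label occurs at time $j$ with probability at most $m_{10}^jh$. Summing over $j$ gives

$$
\mathbb P(\text{some label equals }1)\le\frac h{1-m_{10}}=\frac h{\alpha_Y-\alpha_D}.\tag{3}
$$

A tier below $1$ cannot reach $1$ without a positive label. This proves the upper bound, which is trivial for $h=1$. ∎

### C.3 Proof for Theorem 4.1

*Proof.* Since $1\in\Gamma$, we have $h_*<1$. If $h_*m_{10}^K\ge1$, then $m_{10}>1$, and constant approval gives $H_K^0=H_K^1=1$.

Suppose instead that $h_*m_{10}^K<1$, and fix any policy. With $m=\max\{1,m_{10}\}$, the event $\mathcal E_0=\{H_0^am^K<1\}$ has positive probability for some $a$. Put

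$$
\mathcal E_t=\mathcal E_0\cap\{Y_0^a=\dots=Y^a_{t-1}=0\}.
$$

For $t\le K$ we have $H_t^a\le H_0^am^t<1$ on $\mathcal E_t$. By induction, $\mathbb P(\mathcal E_{t+1})=\mathbb E[(1-H_t^a)\mathbf 1_{\mathcal E_t}]>0$.

On $\mathcal E_K$, trajectory $a$ is never capped, so $H_K^a\in H_0^a\Gamma$. The other tier lies in $\Gamma$ if it has been capped, and in $H_0^{1-a}\Gamma$ otherwise. Almost surely both sets are disjoint from $H_0^a\Gamma$. Hence $\mathbb P(H_K^0\ne H_K^1)>0$. ∎

### C.4 Proof for Theorem 4.2

*Proof (sketch).* At large depth, positive labels are rare. We match the two tails as if such labels never occurred, and remove the resulting error in one further round by a contraction argument. The two laws then differ only at bounded depth. If $\alpha_D>\alpha_Y$, constant approval moves this difference to the cap. If $\alpha_D=\alpha_Y$, approval only makes the difference small, and three more rounds cancel it exactly.

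The full proof uses two lemmas.

**Lemma C.1 (Tail matching).** *Let Assumption 3.5 hold and let $W<\infty$. There are $n_0,L'\le C(1+W+\ell)$, with $L'>0$ and $C=C(\alpha_D,\alpha_Y)$, and a tier-aware policy under which the laws of $Z_{n_0}$ in the two groups have a common density on $(L',\infty)$. If $f_0$ is positive near $0$, this density is bounded below by a positive nonincreasing function.*

*Proof.* On $(\ell,\infty)$ the initial depth has the nonincreasing density $g_a(x)=e^{-x}f_a(e^{-x})$. Write $Su(x)=\sum_{k\ge0}u(x+k\delta)$. Monotonicity gives

$$
\delta\,Sg_a(x+\delta)\le\bar F_a(x)\le\delta\,Sg_a(x)\qquad(x>\ell).
$$

**Step 1: a common target.** Put $w=W+1$, $N=\lceil2w/\delta\rceil+2$ and $g(x)=g_0(x+w+\delta)$. For $x>\ell$ and both values of $a$,

$$
\delta\,Sg(x)\le\bar F_0(x+w)\le\bar F_a(x)\le\delta\,Sg_a(x),
$$

$$
\delta\,Sg(x)\ge\bar F_0(x+w+\delta)\ge\bar F_a(x+2w+\delta)\ge\delta\,Sg_a(x+N\delta).
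$$

Therefore

$$
Sg_a(x+N\delta)\le Sg(x)\le Sg_a(x).\tag{4}
$$

The intervals $I_a(x)=[Sg_a(x+\delta),Sg_a(x))$ and $I(x)=[Sg(x+\delta),Sg(x))$ have lengths $g_a(x)$ and $g(x)$. For $x>\ell+N\delta$ and $0\le k\le N$, let $r_{a,k}(x)$ be the length of $I_a(x)\cap I(x-k\delta)$.

By (4), the disjoint intervals $I(x-k\delta)$, $0\le k\le N$, cover $I_a(x)$. Likewise the disjoint intervals $I_a(x+k\delta)$ cover $I(x)$. Hence

$$
\sum_{k=0}^Nr_{a,k}(x)=g_a(x),\qquad\sum_{k=0}^Nr_{a,k}(x+k\delta)=g(x)\qquad(x>\ell+N\delta).\tag{5}
$$

**Step 2: approximate matching.** A member of group $a$ with initial depth $x>\ell+N\delta$ draws $k$ with probability $r_{a,k}(x)/g_a(x)$. This individual is approved for $k$ rounds and then denied for $N-k$ rounds. Everyone else is approved for $N$ rounds.

Let $z>L_1:=\ell+N\delta+N\sigma$. A path with $Z_N=z$ has all its depths at least $z-N\sigma>\ell+N\delta$. So it follows one of these schedules and is never capped. If its label sequence is $y\in\{0,1\}^N$, then

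$$
z=Z_0+N\sigma-k\delta-\tau_{k,y},
$$

where $\tau_{k,y}\ge0$ depends only on $(k,y)$, and $\tau_{k,0}=0$. The density of $Z_N$ at $z$ is thus

$$
\gamma_a(z)=\sum_{k,y}r_{a,k}(z-N\sigma+\tau_{k,y}+k\delta)\,\pi_{k,y}(z),
$$

where $\pi_{k,y}(z)$ is the probability of the labels $y$ along that path.

Each label is positive with probability at most $e^{N\sigma-z}$. So $1-Ne^{N\sigma-z}\le\pi_{k,0}(z)\le1$, and $\pi_{k,y}(z)\le e^{N\sigma-z}$ for $y\ne0$.

Let $\gamma(z)=g(z-N\sigma)$, which is nonincreasing. By (5), the $r$-factors with $y=0$ sum to $\gamma(z)$, and each other $r$-factor is at most $\gamma(z+\tau_{k,y})\le\gamma(z)$. Consequently

$$
|\gamma_a(z)-\gamma(z)|\le Be^{-z}\gamma(z),\qquad B=(N+1)2^Ne^{N\sigma}.\tag{6}
$$

**Step 3: exact matching.** Put $\kappa=(1-e^{-\delta})^{-1}$ and $L=\max\{L_1,\log(16\kappa B)\}$. For a Borel function $\rho$ on $(L,\infty)$, let $\|\rho\|$ be the least $c\ge0$ with $|\rho|\le c\gamma$. The functions of finite norm form a Banach space. Since $\gamma$ is nonincreasing,

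$$
|u(x)|\le c\,e^{-x}\gamma(x)\ \text{ for all }x>L\quad\Longrightarrow\quad\|Su\|\le c\kappa e^{-L}\le\frac c{16B}.\tag{7}
$$

Let $c_{dy}=\sigma-s_{dy}\ge0$, so that $c_{00}=0$ and $c_{10}=\delta$. If a subpopulation of density $\rho$ receives decision $d$, its next density at depth $x+\sigma$ is

$$
M_d\rho(x)=(1-e^{-x-c_{d0}})\,\rho(x+c_{d0})+e^{-x-c_{d1}}\rho(x+c_{d1}).
$$

For $x>L$, only depths above $L$ contribute. Collecting the four terms with exponential factors, we can write

$$
(M_0-M_1)\rho(x)=\rho(x)-\rho(x+\delta)+R\rho(x),\qquad|R\rho(x)|\le4\|\rho\|e^{-x}\gamma(x),
$$

with $R$ linear. By (6), the function $b=M_0(\gamma_0-\gamma_1)$ satisfies $|b(x)|\le4Be^{-x}\gamma(x)$.

By (7), $\|Sb\|\le\frac14$ and $\|SR\rho\|\le\frac14\|\rho\|$. So the equation $\rho=S(b-R\rho)$ has a solution with $\|\rho\|\le\frac13$. Since $Su(x)-Su(x+\delta)=u(x)$, this solution satisfies $(M_0-M_1)\rho=b$.

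Let $\rho_0$ and $\rho_1$ be the positive and negative parts of $\rho$. By (6), $0\le\rho_a\le\frac13\gamma\le\frac{15}{16}\gamma\le\gamma_a$. In the next round, approve a member of group $a$ at depth $x>L$ with probability $\rho_a(x)/\gamma_a(x)$, and deny everyone else.

The new density at $x+\sigma$ is $M_0\gamma_a(x)-(M_0-M_1)\rho_a(x)$. The difference between the groups is $b-(M_0-M_1)\rho=0$. The common value is at least

$$
(1-e^{-x})\big(\gamma_a(x)-\rho_a(x)\big)\ge\tfrac{15}{16}\big(\tfrac{15}{16}-\tfrac13\big)\gamma(x)\ge\tfrac12\gamma(x),
$$

which is positive if $f_0$ is positive near $0$. Take $n_0=N+1$ and $L'=L+\sigma$. The stated bounds hold because $N=O(1+W)$ and $\log B=O(N)$. ∎

For the second lemma, let $\alpha_D=\alpha_Y$ and put $\eta=2\alpha_D$, $\lambda=1+\eta<2$ and $\beta=1-\eta$. Then $m_{11}=\lambda$, $m_{00}=\beta$ and $m_{01}=m_{10}=1$, and the tier $1$ is absorbing.

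We describe mass on $(0,1)$ by its density with respect to $dh/h$, extended by zero to $h\ge1$. This is the depth density evaluated at $-\log h$. For $h\in(0,1)$, let $U\rho(h)=\rho(h/\lambda)$ and $V\rho(h)=\rho(h/\beta)$.

In operator formulas, a function of $h$ denotes multiplication by that function, and products are compositions. Thus $\phi(h)U=U\phi(\lambda h)$ and $\phi(h)V=V\phi(\beta h)$. Approval acts on densities as $M=\mathrm{Id}+P$ and denial acts as $\mathrm{Id}+Q$, where

$$
P=(U-\mathrm{Id})h,\qquad Q=(V-\mathrm{Id})(1-h).
$$

Their difference is

$$
E=P-Q=Uh+(1-2h)-V(1-h).
$$

Let $\mathcal B$ be the space of bounded Borel functions on $(0,1)$ that vanish near $0$.

**Lemma C.2 (Three-round cancellation).** *For each $c\in(0,1)$ there are $c'\in(0,1)$ and $C'<\infty$ with the following property. Every $\psi\in\mathcal B$ that vanishes on $(0,c)$ can be written as*

$$
\psi=\sum_{j=0}^2M^jE\rho_j,
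$$

*where each $\rho_j$ vanishes on $(0,c')$ and $\|\rho_j\|_\infty\le C'\|\psi\|_\infty$.*

*Proof.* Let $\mathcal V_k=\sum_{j\le k}P^jE\mathcal B$, which equals $\sum_{j\le k}M^jE\mathcal B$. We show that $\mathcal V_2=\mathcal B$.

**Step 1.** We work on functions in $\mathcal B$ supported in $(0,\frac14]$, where $UV=VU$. Define

$$
X=(1-h)^{-1}(U-\mathrm{Id})\,\beta h(1-h)=U\frac{\beta h(1-h)}{1-\lambda h}-\beta h,
$$

$$
X'=h^{-1}(V-\mathrm{Id})\,\beta h(1-h)=V(1-h)-\beta(1-h).
$$

Commutation gives $PX'=QX$, that is, $P(X'-X)=-EX$. Substitute $V(1-h)=Uh+(1-2h)-E$, and use $1-\lambda h-\beta(1-h)=\eta(1-2h)$. This gives

$$
X'-X=-E+J\theta,\qquad J=Uh+(1-\lambda h),\qquad\theta=\frac{\eta(1-2h)}{1-\lambda h}.
$$

Hence $PJ\theta=PE-EX$. On $(0,\frac14]$ we have $\eta/2\le\theta\le2\eta$. So $PJ\rho\in\mathcal V_1$ for every $\rho\in\mathcal B$ supported in $(0,\frac14]$.

**Step 2.** Since $J=P+1-\eta h$,

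$$
PJ-JP=\eta(hP-Ph)=\eta^2Uh^2.
$$

Let $\rho\in\mathcal B$ be supported in $(0,\frac18]$. Step 1 applies to both $\rho$ and $P\rho$, so

$$
\eta^2PUh^2\rho=P(PJ\rho)-PJ(P\rho)\in\mathcal V_2 .
$$

Every $\xi\in\mathcal B$ supported in $(0,\frac18]$ equals $Uh^2\rho$ for $\rho(h)=\xi(\lambda h)/h^2$. Thus $P\xi\in\mathcal V_2$ for all such $\xi$.

**Step 3.** For any $\xi\in\mathcal B$, put $\xi'(h)=\xi(\lambda h)/h$. Then $Uh\xi'=\xi$, so

$$
\xi-E\xi'=-(1-2h)\xi'+V(1-h)\xi'.
$$

If $\xi$ vanishes above $t$, this remainder vanishes above $t/\lambda$. After $\lceil\log8/\log\lambda\rceil$ repetitions we have $\xi=E\xi_1+\xi_2$, with $\xi_1,\xi_2\in\mathcal B$ and $\xi_2$ supported in $(0,\frac18]$. By Step 2, $P\xi=PE\xi_1+P\xi_2\in\mathcal V_2$.

**Step 4.** If $\psi$ vanishes on $(0,c)$, then $U^r\psi=0$ for $r=\lceil\log(1/c)/\log\lambda\rceil$. So $\psi=P\xi$ with $\xi=-h^{-1}\sum_{k<r}U^k\psi\in\mathcal B$, and hence $\psi\in\mathcal V_2$.

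For fixed $c$, the functions $\rho_j$ arise from $\psi$ by a fixed finite sequence of sums, dilations, and multiplications by functions bounded on the supports involved. This gives $c'$ and $C'$. ∎

*Proof of Theorem 4.2 (full).* Proposition 3.2 gives the lower bound and the necessity of $W<\infty$. Assume now that $W<\infty$, and first run the policy of Lemma C.1.

**Case $\alpha_D>\alpha_Y$.** Approve everyone for $\lceil L'/\log m_{10}\rceil$ further rounds. The parts of the two depth laws on $(L',\infty)$ are equal and evolve identically. The parts on $[0,L']$ have equal mass, and both end entirely at depth $0$. So the laws agree after $O(1+W+\ell)$ rounds in total.

**Case $\alpha_D=\alpha_Y$.** One round multiplies the supremum of a density by at most $4$. By Assumption 3.6, the two laws therefore have bounded densities $\phi_0,\phi_1$ on $(0,1)$ at time $n_0$, together with possible atoms at $1$.

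Put $c=e^{-L'}$. By Lemma C.1, $\psi=\phi_0-\phi_1$ vanishes on $(0,c)$, and each $\phi_a$ is bounded away from zero on compact subsets of $(0,c)$. Take $c'$ and $C'$ from Lemma C.2, and approve everyone for $n$ rounds.

We first bound the difference. Expand $M^n=\big((1-h)+Uh\big)^n$. On functions supported in $[c,1)$, the two summands have norms at most $1-c$ and $1$. Any product with at least $r=\lceil\log(1/c)/\log\lambda\rceil$ factors $Uh$ annihilates such functions. Hence

$$
\|M^n\psi\|_\infty=O\big(n^r(1-c)^n\big).\tag{8}
$$

Next we bound the densities from below. For $h\in[c',1)$, let $j\ge0$ be least with $h'=h\lambda^{-j}\le c/2$. Then $j$ is bounded uniformly in $h$, and $h'\ge\min\{c',c/4\}$. Keep only the path that stays at $h'$ for $n-j$ rounds and then rises $j$ times. For some $c''>0$ and all large $n$, this gives

$$
M^n\phi_a(h)\ge(h')^j(1-c/2)^{n-j}\phi_a(h')\ge c''(1-c/2)^n.\tag{9}
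$$

By Lemma C.2, $M^{n+3}\psi=\sum_{j=0}^2M^jE\rho_j$. For $i=0,1,2$, let $\xi_{0,i}$ and $\xi_{1,i}$ be the positive and negative parts of $\rho_{2-i}$. Run three more rounds, indexed by $i$. In round $i$, deny a subpopulation of density $\xi_{a,i}$ in group $a$, and approve the rest. After $i$ of these rounds, group $a$ has density

$$
M^{n+i}\phi_a-\sum_{k<i}M^{i-1-k}E\xi_{a,k}.\tag{10}
$$

These rounds are feasible for large $n$. On $(0,c')$ we have $\xi_{a,i}=0$. On $[c',1)$, both $\xi_{a,i}$ and the sum in (10) are $O(n^r(1-c)^n)$ by (8), which is negligible against (9). So $\xi_{a,i}$ never exceeds the available density.

At $i=3$, the difference of (10) between the groups is $M^{n+3}\psi-\sum_jM^jE\rho_j=0$. The laws thus agree on $(0,1)$. Both have total mass one, so their atoms at $1$ agree as well. ∎

### C.5 Proof for Theorem 4.3

*Proof (sketch).* Under every policy, $p_0(H_t)$ is a submartingale and $p_1(H_t)$ is a supermartingale. This gives the lower bound. A lottery between constant approval and constant denial realizes any escape probability in $\Lambda_a$. Fair coin tosses then erase the difference between the individuals who do not escape.

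*Proof (full).* **Lower bound.** For bounded nondecreasing $\phi$ and any policy, the inequality $m_{0y}\le m_{1y}$ gives

$$
T_0\phi(H_t)\le\mathbb E[\phi(H_{t+1})\mid\mathcal F_t]\le T_1\phi(H_t).
$$

Combining this with (2) and $p_0\le p_1$, we obtain

$$
\int p_0\,d\mu_a\le\mathbb E_a\,p_0(H_K)\le\mathbb E_a\,p_1(H_K)\le\int p_1\,d\mu_a .
$$

So $\mathbb E_ap_1(H_K)\in\Lambda_a$. Each set $\{p_1>s\}$ with $0\le s<1$ is an interval whose right endpoint is $1$. Therefore

$$
G\le\Big|\int_0^1\big(\mathbb P_0(p_1(H_K)>s)-\mathbb P_1(p_1(H_K)>s)\big)\,ds\Big|\le\sup_h|F_{0,K}(h)-F_{1,K}(h)|.
$$

**Upper bound.** Under the constant decision $d$, the value $p_d(H_t)$ is the conditional probability of ever reaching $1$. By Lévy's zero–one law, it tends to $0$ almost surely on the event that $1$ is never reached. Since $p_d$ is positive and nondecreasing, $H_t\to0$ on that event.

Choose $\theta_a\in\Lambda_a$ with $|\theta_0-\theta_1|=G$, and choose $q_a\in[0,1]$ with

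$$
\theta_a=q_a\int p_1\,d\mu_a+(1-q_a)\int p_0\,d\mu_a .
$$

Give each member of group $a$ constant approval with probability $q_a$, and constant denial otherwise. The tier then reaches $1$ with probability $\theta_a$, and otherwise tends to $0$.

Fix $\varepsilon\in(0,1)$. There are $n$ and $c\in(0,1)$ such that, for both $a$, the event $\mathcal E=\{c\le H_n\le\varepsilon(\alpha_Y-\alpha_D)\}$ satisfies

$$
\mathbb P_a(H_n=1)\ge\theta_a-\varepsilon,\qquad\mathbb P_a(\mathcal E)\ge1-\theta_a-2\varepsilon .
$$

From time $n$ on, decide by independent fair coins. Let $N_K\sim\mathrm{Bin}(K-n,\frac12)$ count these approvals up to time $K$. It is independent of $(A,H_n)$. By (3), given $\mathcal E$, all later labels vanish with probability at least $1-\varepsilon$. In that case

$$
H_K=H_n\Xi_K,\qquad\Xi_K=m_{00}^{K-n}e^{\delta N_K}.
$$

Let $\Phi_K$ be the distribution function of $\Xi_K$. Uniformly in $x\in[c,1]$ and $h>0$,

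$$
|\Phi_K(h/x)-\Phi_K(h)|\le\Big(1+\frac{\log(1/c)}\delta\Big)\max_j\mathbb P(N_K=j)\longrightarrow0\qquad(K\to\infty).
$$

Individuals with $H_n=1$ stay at $1$. The event that neither $H_n=1$ nor $\mathcal E$ occurs has probability at most $3\varepsilon$, and $|\mathbb P_a(\mathcal E)-(1-\theta_a)|\le2\varepsilon$. Adding the errors,

$$
\sup_{h<1}\big|F_{a,K}(h)-(1-\theta_a)\Phi_K(h)\big|\le6\varepsilon+o(1).
$$

Hence $\limsup_K\Delta_K\le G+12\varepsilon$. Since $\varepsilon$ was arbitrary, $\Delta_K\to G$.

**Gaps close to one.** For small $\varepsilon>0$, take

$$
\mu_0=(1-\varepsilon)\,\mathrm{Unif}[\varepsilon,2\varepsilon]+\varepsilon\,\mathrm{Unif}(0,1],\qquad
\mu_1=(1-\varepsilon)\,\mathrm{Unif}[1-\varepsilon,1]+\varepsilon\,\mathrm{Unif}(0,1].
$$

Assumptions 3.5 and 3.6 hold. Since $F_0=F_1$ on $(0,\varepsilon]$, we have $W\le\log(1/\varepsilon)$. Once $m_{01}(1-\varepsilon)\ge1$, Proposition 3.3 gives

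$$
G\ge(1-\varepsilon)^2-\varepsilon-\frac{2\varepsilon}{\alpha_Y-\alpha_D},
$$

which tends to $1$ as $\varepsilon\to0$. ∎
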